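\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[end]{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xB}{\mathcal{B}}
\newcommand{\xL}{\mathcal{L}}
\newcommand{\xa}{\mathbf{a}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Minimax-Optimal Online Learning Algorithms\\ for Blind Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Water-filling divides power among $N$ parallel channels so as to maximize a sum of concave power-rate functions. We study the problem when these functions are unknown, may change arbitrarily over time, and are observed only through one noisy report per sub-band of $b$ channels. We prove that the minimax regret over $n$ slots is $N\min\{b\sqrt n,\,n\}$, up to logarithmic factors, for every $b$. Our first policy, BWF1, attains this rate under any convex power constraint. Our second, BWF2, attains it in polynomial time under total and per-channel power limits. The matching lower bound holds already for Shannon rates with i.i.d.\ fading and one-bit reports. In particular, when only the total reward is observed and is scaled to $[0,1]$, separable concave bandits on any convex set have regret $\widetilde O(N\sqrt n)$, the optimal rate for \emph{linear} bandits. General bandit convex optimization gives $\widetilde O(N^{3/2}\sqrt n)$, and without separability the exponent of $N$ is known to be at least $4/3$.
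\end{abstract}

\section{Introduction}

A transmitter with many parallel channels and limited power must decide how much power each channel gets. Each rate is a concave function of power, such as $\log(1+SNR)$. If these functions are known, water-filling gives the best allocation~\cite{Cover}.

Usually they have to be learned. Gai and Krishnamachari~\cite{GK} cast this task as a multi-armed bandit problem whose arms are allocations, and asked how the non-linear dependencies between the arms can be exploited. Their model has discrete power levels, i.i.d.\ gains, a known rate formula, and an exact measurement of the gain of every active channel. In a real link the rate curve also depends on the receiver and the coding scheme, interference need not be stationary, and feedback may cover a whole sub-band at a time.

We keep only two assumptions: rates add across channels, and each rate is concave in its own power. The transmitter receives one noisy report per sub-band of $b$ channels. We call this problem \emph{blind water-filling}. Performance is measured by regret, the rate lost over $n$ slots relative to the best fixed allocation.

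We determine the minimax regret up to logarithmic factors. With rates of at most one per channel, the policy BWF1 has regret $\widetilde O(Nb\sqrt n)$ on every compact convex constraint set (Theorem~\ref{thm:one}). It needs no smoothness or curvature assumption. BWF2 has the same rate and runs in polynomial time under the usual power constraints (Theorem~\ref{thm:two}). No policy does better, even for Shannon rates with i.i.d.\ fading (Theorem~\ref{thm:lower}).

The hardest case is $b=N$, where only the sum-rate is reported. After the sum-rate is scaled to $[0,1]$, the problem compares with its neighbors as follows, omitting logarithms.
\begin{center}
\begin{tabular}{l|c|c}
Reward & Lower bound & Upper bound\\ \hline
linear & $N\sqrt n$ \cite{DHK} & $N\sqrt n$ \cite{BCK}\\
concave & $N^{4/3}\sqrt n$ \cite{RH} & $N^{3/2}\sqrt n$ \cite{Fokkema,BJLR}\\
separable concave & $N\sqrt n$ & $N\sqrt n$ (this paper)
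\end{tabular}
\end{center}
Thus $N$ arbitrary concave curves cost no more regret than $N$ unknown slopes.

The main idea is a randomization that makes the problem linear. The policy draws a candidate allocation $x$ from a distribution with mean $\mu$ and plays $\mu+U(x-\mu)$, where $U\in(0,1]$ is one random scalar shared by all channels. This point is feasible for any convex constraint. Averaging over $U$ smooths every rate curve in the variable $\ln|x_i-\mu_i|$. For a suitable law of $U$, all the smoothed curves lie, up to negligible error, in one known space of dimension $O(\log^2(Nn))$. Linear regression can then estimate them from their sum.

\section{Related Work}

The policies of~\cite{GK} have logarithmic, gap-dependent guarantees. Later work sharpened the theory of combinatorial bandits with per-item observations, for linear~\cite{Kveton} and for known non-linear rewards~\cite{Chen}. These results rely on stationarity and on observing individual items. Our bounds are worst-case bounds that use neither.

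Separable concave allocation has been studied with noisy gradient feedback~\cite{Fontaine}. For time-varying channels and scalar feedback, \cite{Marcastel} obtains regret of order $n^{3/4}$. For stochastic $M^\natural$-concave maximization, which includes discrete separable concave allocation, \cite{Oki} obtains order $n^{2/3}$.

The strongest earlier guarantees for sum-rate feedback come from bandit convex optimization~\cite{FKM,BDKP,BEL}. The rate $\widetilde O(N^{3/2}\sqrt n)$ is known for stochastic~\cite{Fokkema} and adversarial rewards~\cite{BJLR}. Rajaraman and Han~\cite{RH} prove a lower bound of order $N^{4/3}\sqrt n$ for $n\ge N^{10/3}$, so our bound cannot follow from concavity alone. Lattimore~\cite{Ridge} obtains $\widetilde O(N\sqrt n)$ for a single convex function of one unknown linear form. We know of no earlier bound of this order for separable functions on general convex sets.

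Several of our tools are borrowed. Playing on the segment between a sample and the mean is the one-dimensional kernel of Bubeck, Eldan and Lee~\cite{BEL}, who take $U$ uniform. Lemma~\ref{lem:concave} is essentially their argument. Regression estimates within exponential weights come from linear bandits~\cite{DHK,BCK}, and the variance bonus from~\cite{Bartlett}. Regularizing marginals follows~\cite{ABL}, and sampling by dynamic programming follows~\cite{TW}. The weights in BWF1 are a soft form of outlier removal~\cite{DV}. The lower bound adapts Shamir's argument for quadratics~\cite{Shamir}. The main new ingredient is Lemma~\ref{lem:smooth}, which allows the one-dimensional kernel to serve all coordinates at once.

\section{Problem Formulation}

There are $N\ge2$ channels and a known number $n$ of slots. In slot $t$ the policy picks $\xa(t)$ from a known compact convex set $\xF\subset\R^N$. The usual example is
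\begin{equation}\label{eq:budget}
\xF=\Big\{\xa:\ 0\le a_i\le P_i,\ \sum_i a_i\le P_{\rm total}\Big\}.
\end{equation}
Let $I_i$ be the range of $a_i$ on $\xF$. Before slot $t$ the environment fixes unknown concave functions $f_{t,i}:I_i\to\R$. They may depend on the past, but not on the policy's random choices in slot $t$. The sum-rate is $R_t(\xa)=\sum_i f_{t,i}(a_i)$. For instance, $f_{t,i}(a)$ may be proportional to $\log(1+aX_i(t))$ for any bounded gain process.

The channels are split into $G=N/b$ sub-bands $\xB_1,\dots,\xB_G$ of size $b$. Put $F_{t,g}(\xa)=\frac1b\sum_{i\in\xB_g}f_{t,i}(a_i)$. We assume
\begin{equation}\label{eq:norm}
0\le F_{t,g}\le1\ \text{ on }\xF,\qquad |f_{t,i}|\le bN .
\end{equation}
Both conditions hold if all rates lie in $[0,1]$. After slot $t$ the policy sees only reports $Y_{t,g}\in[0,1]$, one per sub-band. Given the past, the current rate functions and the policy's choices, $Y_{t,g}$ has mean $F_{t,g}(\xa(t))$. A report can be exact or a single random bit, and different reports may be dependent.

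The regret is
\begin{equation}\label{eq:regret}
\mathfrak R(n)=\sup_{\xa\in\xF}\ \E\sum_{t=1}^n\big(R_t(\xa)-R_t(\xa(t))\big).
\end{equation}
It never exceeds $Nn$. We write $\E_t$ for expectation given the past and the rate functions of slot $t$.

In Sections~\ref{sec:one} and~\ref{sec:two} we rescale each $I_i$ to $[0,1]$. A constant coordinate is placed at $1/2$, and its rate function is extended as a constant. We use the parameters
\begin{gather*}
K=4Nn,\qquad m=\lceil6\ln K\rceil,\qquad M=\lceil e^m\rceil,\\
D=8m^2+3,\qquad \delta=2K^{-3},\qquad \lambda=\delta^2/(5bN^2).
\end{gather*}
Note that $13\le m\le2K$ and $D\le9m^2$.

Let $J=[2/K,\,1-2/K]$. By concavity and \eqref{eq:norm}, $f_{t,i}/(bN)$ is $K$-Lipschitz on $J$. Hence, for $\xa,\xa'\in J^N$,
\begin{equation}\label{eq:lip}
\|\xa-\xa'\|_\infty\le 1/M\ \Longrightarrow\ |R_t(\xa)-R_t(\xa')|\le N/n .
\end{equation}

\section{Online Learning under Convex Constraints}\label{sec:one}

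\subsection{Policy Design}

\emph{Candidates.} Both of our policies work with a finite set $Z$ that has the following properties.
\begin{itemize}
\item[(C1)] $Z\subset\xF\cap J^N$.
\item[(C2)] For each $g$, every $z\in Z$ has a \emph{label} $z^g\in[0,1]^{\xB_g}$ with $|z^g_i-z_i|\le1/M$ for $i\in\xB_g$. The set $\xL_g=\{z^g:z\in Z\}$ has at most $(M+1)^b$ elements.
\item[(C3)] For every $\xa\in\xF$ some $z\in Z$ satisfies $R_t(z)\ge R_t(\xa)-3N/n$ for all $t$.
\end{itemize}
In particular, $\sum_g\ln|\xL_g|\le2Nm$.

For BWF1, let $\mathbf o$ be the average of $2N$ points of $\xF$ that minimize and maximize the $N$ coordinates. The set $\xF^\circ=(1-\frac1n)\xF+\frac1n\mathbf o$ lies in $\xF\cap J^N$. Round the points of $\xF^\circ$ down to multiples of $1/M$, and let $Z$ contain one preimage of each resulting vector. The labels are the blocks of that rounded vector. Property (C3) follows from concavity, $0\le R_t\le N$, and \eqref{eq:lip}.

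\emph{Sampling distribution.} After slot $t$ the policy gives every label $y\in\xL_g$ a score $Q_{t,g}(y)$. For a distribution $p$ on $Z$, let $p^g$ be the law of the label $z^g$. With a learning rate $\eta\in[K^{-3},1/2]$ and $H$ denoting entropy, define
\[
\Phi_t(p)=\sum_g\Big(H(p^g)+\eta\sum_{s<t}\sum_{y\in\xL_g} p^g(y)Q_{s,g}(y)\Big).
\]
BWF1 uses a maximizer $p_t$ of $\Phi_t$. A maximizer gives every label positive probability, because entropy has infinite slope at zero. Let $\mu_t\in\xF\cap J^N$ be the mean of $p_t$.

\emph{Randomization and features.} Let $U=e^{-W}$, where $W$ has the Gamma distribution with shape $m$ and rate $2m$. Then
\[
\E U=(1+1/(2m))^{-m}\ge e^{-1/2}>3/5 .
\]
Having drawn $x\in Z$, the policy draws $U$ independently and plays $\mu_t+U(x-\mu_t)$.

Define $\psi:[-1,1]\to\R^D$ as follows. One entry is $\mathbf 1\{|u|<e^{-m}\}$. For each of the two signs, there are $4m^2+1$ further entries, obtained by multiplying $\mathbf 1\{\pm u\ge e^{-m}\}$ by
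\[
1,\quad\cos\frac{\pi k\ln|u|}{m},\quad\sin\frac{\pi k\ln|u|}{m}\qquad(1\le k\le2m^2).
\]
In slot $t$, the label $y\in\xL_g$ has feature vector
\[
\phi(y)=\big(\psi(y_i-\mu_{t,i})\big)_{i\in\xB_g}\in\R^{bD}.
\]

\emph{Estimates.} Fix $t$ and $g$, and let $q$ be the law of the drawn label $x^g$. For weights $w:\xL_g\to(0,1]$ chosen before the draw, set
\begin{align}
V&=\lambda I+\sum_y q(y)w(y)\phi(y)\phi(y)^\top,\nonumber\\
\Lambda(y)&=\phi(y)^\top V^{-1}\phi(y),\label{eq:est}\\
\widehat S(y)&=Y_{t,g}\,w(x^g)\,\phi(y)^\top V^{-1}\phi(x^g).\nonumber
\end{align}
In BWF1 we have $q=p_t^g$. We take $w=e^{-v}$, where $v\ge0$ minimizes $\ln\det V+\eta^{-1}\sum_yq(y)v(y)$. A minimizer exists, since $V\succeq\lambda I$ and $q>0$. The derivative in $v(y)$ is $q(y)(\eta^{-1}-w(y)\Lambda(y))$. Therefore
\begin{equation}\label{eq:kkt}
w(y)\Lambda(y)\le1/\eta,\quad\text{with equality if }w(y)<1 .
\end{equation}
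Labels with $w(y)<1$ cannot be estimated reliably, so they receive the optimistic score $1$. The policy is given in Algorithm~\ref{alg:one}.

\begin{algorithm}[ht]
\caption{Blind Water-Filling: BWF1}\label{alg:one}
\begin{algorithmic}[1]
\State $\eta:=1/(3\sqrt{mn})$;
\For{$t=1$ to $n$}
\State Find a maximizer $p_t$ of $\Phi_t$ and its mean $\mu_t$;
\State For each $g$, find weights $w$ satisfying \eqref{eq:kkt};
\State Draw $x\sim p_t$ and $U$, and play $\mu_t+U(x-\mu_t)$;
\State For each $g$ and $y\in\xL_g$, set
\[
Q_{t,g}(y):=\begin{cases}\widehat S(y)+\eta\Lambda(y)&\text{if }w(y)=1,\\ 1&\text{otherwise;}\end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of regret}

We first prove four lemmas that apply to both policies. Define the smoothed rates and their averages by
\begin{align*}
S_{t,g}(z)&=\E_U F_{t,g}\big(\mu_t+U(z-\mu_t)\big)\in[0,1],\\
\overline S_{t,g}&=\sum_z p_t(z)S_{t,g}(z).
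\end{align*}
Then $r_t=b\sum_g\overline S_{t,g}$ is the expected sum-rate in slot $t$ when $x\sim p_t$.

\begin{lemma}[Smoothing]\label{lem:smooth}
For every $K$-Lipschitz function $h:[-1,1]\to[-1,1]$ there is $\theta\in\R^D$ with $\|\theta\|^2\le5$ such that, for all $u\in[-1,1]$,
\[
|\E\,h(Uu)-\theta^\top\psi(u)|\le(9m+K)e^{-m}.
\]
Consequently, for each $t$ and $g$ there is $\theta\in\R^{bD}$ with $\|\theta\|^2\le5bN^2$ and
\begin{equation}\label{eq:linear}
|S_{t,g}(z)-\theta^\top\phi(z^g)|\le\delta\quad\text{for all }z\in Z.
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $|u|<e^{-m}$ use the constant $h(0)$, which has error at most $Ke^{-m}$.

Now let $u=e^{-s}$ with $0\le s\le m$. Let $\tilde h$ be the $2m$-periodic function equal to $h(e^{-v})$ for $v\in[0,2m)$. Then $h(Uu)=\tilde h(s+W)$ unless $W\ge m$. Since $\E e^{mW}=2^m$,
\[
|\E h(Uu)-\E\tilde h(s+W)|\le2\cdot2^me^{-m^2}\le e^{-m}.
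\]
The function $s\mapsto\E\tilde h(s+W)$ is continuous, $2m$-periodic and bounded by $1$. For $k\neq0$, its $k$th Fourier coefficient has modulus at most
\[
\big|\E e^{\mathrm i\pi kW/m}\big|=\Big(1+\frac{\pi^2k^2}{4m^4}\Big)^{-m/2}\le e^{-m}\Big(\frac{2m^2}{|k|}\Big)^m .
\]
So its Fourier series converges to it uniformly. The terms with $|k|>2m^2$ contribute at most $4m^2e^{-m}/(m-1)\le8me^{-m}$. The other terms form a linear combination of the entries of $\psi$ for the positive sign. By Parseval's identity, the squares of the real coefficients sum to at most $2$. Negative $u$ is handled in the same way, so $\|\theta\|^2\le1+2+2$.

For \eqref{eq:linear}, let $h_i(u)=f_{t,i}(\Pi(\mu_{t,i}+u))/(bN)$, where $\Pi$ is the projection onto $J$. Then
\[
S_{t,g}(z)=N\sum_{i\in\xB_g}\E_U h_i\big(U(z_i-\mu_{t,i})\big).
\]
Replacing $z_i$ by $z_i^g$ changes each summand by at most $Ke^{-m}$. Apply the first part to each $h_i$. The total error is at most $Nb(9m+2K)e^{-m}\le(K^2/16)(20K)K^{-6}\le\delta$.
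\end{IEEEproof}

\begin{lemma}[Cost of smoothing]\label{lem:concave}
For every $z\in Z$,
\[
(\E U)\,(R_t(z)-r_t)\le b\sum_g\big(S_{t,g}(z)-\overline S_{t,g}\big).
\]
\end{lemma}

\begin{IEEEproof}
By concavity, $b\sum_gS_{t,g}(z)\ge(1-\E U)R_t(\mu_t)+(\E U)R_t(z)$. For $x\sim p_t$, the point $\mu_t+U(x-\mu_t)$ has mean $\mu_t$. Jensen's inequality therefore gives $R_t(\mu_t)\ge r_t$. Substitute this and subtract $r_t$.
\end{IEEEproof}

\begin{lemma}[Estimation]\label{lem:est}
In \eqref{eq:est}, $\sum_yq(y)w(y)\Lambda(y)\le bD$. Suppose that $w\Lambda\le1/\eta$ on the support of $q$. Then for every $z\in Z$ whose label $y=z^g$ has $\Lambda(y)\le1/\eta$,
\begin{gather*}
|\widehat S(y)|\le1/\eta,\qquad \E_t\widehat S(y)^2\le\Lambda(y),\\
|\E_t\widehat S(y)-S_{t,g}(z)|\le1/n .
\end{gather*}
\end{lemma}

\begin{IEEEproof}
The sum equals $\operatorname{tr}(V^{-1}(V-\lambda I))\le bD$. Put $\xi=w(x^g)\phi(y)^\top V^{-1}\phi(x^g)$, so that $\widehat S(y)=Y_{t,g}\xi$. The Cauchy--Schwarz inequality gives $|\xi|\le w(x^g)\sqrt{\Lambda(x^g)\Lambda(y)}\le1/\eta$. Since $w^2\le w$,
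\[
\E_t\xi^2\le\phi(y)^\top V^{-1}(V-\lambda I)V^{-1}\phi(y)\le\Lambda(y).
\]
Given $x$, the report has mean $S_{t,g}(x)$. By \eqref{eq:linear}, $\E_t\widehat S(y)$ is thus within $\delta\sqrt{\Lambda(y)}$ of
\[
\E_t[\xi\,\phi(x^g)^\top\theta]=\phi(y)^\top\theta-\lambda\phi(y)^\top V^{-1}\theta .
\]
The last term has modulus at most $\sqrt{\lambda\Lambda(y)}\,\|\theta\|\le\delta\sqrt{\Lambda(y)}$. Using \eqref{eq:linear} once more, the bias is at most $\delta+2\delta/\sqrt\eta\le6K^{-3/2}\le1/n$.
\end{IEEEproof}

\begin{lemma}[Scores]\label{lem:ftrl}
Suppose that $\eta Q_{t,g}\le3/2$ and $\Phi_t(p_t)\ge\max\Phi_t-(\eta/(4n))^2$ for all $t$ and $g$. Let
\[
A_{t,g}=\sum_yp_t^g(y)\big(Q_{t,g}(y)+\eta Q_{t,g}(y)^2\big).
\]
Then, for every $z\in Z$,
\[
\sum_{t,g}Q_{t,g}(z^g)\le\frac{2Nm}{\eta}+G+\sum_{t,g}A_{t,g}.
\]
\end{lemma}

\begin{IEEEproof}
Let $p_*$ maximize $\Phi_t$. The Bregman divergence of negative entropy is the KL divergence. So first-order optimality gives, for every $p$,
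\begin{equation}\label{eq:breg}
\Phi_t(p)\le\max\Phi_t-\sum_g\KL(p^g\|p_*^g).
\end{equation}
Together with the Gibbs variational principle, this yields
\[
\max\Phi_{t+1}-\max\Phi_t\le\sum_g\ln\sum_yp_*^g(y)e^{\eta Q_{t,g}(y)} .
\]
By \eqref{eq:breg} and Pinsker's inequality, $p_t^g$ and $p_*^g$ are at total variation distance at most $\eta/(4\sqrt2\,n)$. Since $e^{3/2}<4\sqrt2$, replacing $p_*^g$ by $p_t^g$ changes the inner sum by at most $\eta/n$.

We have $\ln v\le v-1$, and $e^v\le1+v+v^2$ for $v\le3/2$. So each logarithm is at most $\eta A_{t,g}+\eta/n$. Now sum over $t$, and use $\max\Phi_1\le2Nm$ and $\max\Phi_{n+1}\ge\eta\sum_{t,g}Q_{t,g}(z^g)$.
\end{IEEEproof}

\begin{theorem}\label{thm:one}
For every compact convex set $\xF$, BWF1 satisfies
\[
\mathfrak R(n)\le41\,Nb\,m^{3/2}\sqrt n,\qquad m=\lceil6\ln(4Nn)\rceil .
\]
The bound also holds with the supremum in \eqref{eq:regret} taken inside the expectation.
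\end{theorem}

\begin{IEEEproof}
We bound the scores from below, bound their averages from above, and combine the two bounds.

\textit{(1) Lower bound on the scores.} Fix $g$, and let $S^+_t(y)$ be the largest value of $S_{t,g}(z)$ among $z\in Z$ with $z^g=y$. If $w(y)=1$, then Lemma~\ref{lem:est} applies by \eqref{eq:kkt}, and
\[
\E_te^{-\eta\widehat S(y)}\le1-\eta\big(S^+_t(y)-1/n\big)+\eta^2\Lambda(y).
\]
Hence
\[
\E_t\exp\Big(\eta\big(S^+_t(y)-1/n-Q_{t,g}(y)\big)\Big)\le1 .
\]
This also holds if $w(y)<1$, because the score is then $1$. Multiply over $t$, sum over $y$, and apply Jensen's inequality. We get
\[
\E\max_y\sum_t\big(S^+_t(y)-Q_{t,g}(y)\big)\le1+\frac{\ln|\xL_g|}{\eta}.
\]
Summing over $g$ gives
\begin{equation}\label{eq:s1}
\E\max_{z\in Z}\sum_{t,g}\big(S_{t,g}(z)-Q_{t,g}(z^g)\big)\le G+\frac{2Nm}\eta .
\end{equation}

\textit{(2) Upper bound on the averages.} Let $y=z^g$ and $Q=Q_{t,g}(y)$. If $w(y)=1$, Lemma~\ref{lem:est} and $\eta\Lambda(y)\le1$ give
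\begin{align*}
\E_t[Q+\eta Q^2]&\le S_{t,g}(z)+1/n+3\eta\Lambda(y)+2\eta^3\Lambda(y)^2\\
&\le S_{t,g}(z)+1/n+4\eta w(y)\Lambda(y).
\end{align*}
If $w(y)<1$, the final bound still holds, since its last term equals $4$ by \eqref{eq:kkt}. Averaging over $z\sim p_t$ gives
\begin{equation}\label{eq:s2}
\E_tA_{t,g}\le\overline S_{t,g}+1/n+4\eta bD .
\end{equation}

\textit{(3) The regret.} We have $\eta Q_{t,g}\le1+\eta\le3/2$, so Lemma~\ref{lem:ftrl} applies. With \eqref{eq:s1} and \eqref{eq:s2}, it gives
\begin{align*}
\E\max_{z\in Z}\sum_{t,g}\big(S_{t,g}(z)-\overline S_{t,g}\big)
&\le\frac{4Nm}{\eta}+4\eta nND+3G\\
&\le24Nm^{3/2}\sqrt n+3G .
\end{align*}
Also $\E_tR_t(\xa(t))=r_t$. By Lemma~\ref{lem:concave}, $\E U>3/5$ and (C3), the regret is at most $40Nbm^{3/2}\sqrt n+8N$. Finally, $m^{3/2}\ge8$.
\end{IEEEproof}

\begin{remark}
The second condition in \eqref{eq:norm} can be dropped at the cost of a constant factor. Let $h_i$ be $f_{t,i}/b$ minus its chord over $I_i$. Take a segment in $\xF$ along which $a_i$ traverses $I_i$. The excess of $F_{t,g}$ over its chord on this segment is at most $1$. It is a sum of nonnegative terms, one of which is $h_i$, so $0\le h_i\le1$. Hence $F_{t,g}-\sum_{i\in\xB_g}h_i$ is affine and bounded by $b$ in modulus.

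Take a simplex of largest volume in the projection of $\xF$ onto sub-band $g$, with volume measured in the affine hull. By Cramer's rule, its barycentric coordinates lie in $[-1,1]$ on that projection. The affine function is a combination of these coordinates with coefficients in $[-b,b]$. Append them as $b+1$ virtual channels, padding with constants if needed. The new instance has sub-bands of size $2b+1$ and the same $F_{t,g}$, and it satisfies \eqref{eq:norm}.

For $b=N$ we conclude that \emph{separable concave bandits with values in $[0,1]$, on any compact convex subset of $\R^N$, have regret $O(N\sqrt n\log^{3/2}(Nn))$.}
\end{remark}

\begin{remark}
The set $\xF$ need not have full dimension. So Theorem~\ref{thm:one} also covers sums of $N$ concave functions of known linear forms, such as user utilities minus convex link costs in a network flow.
\end{remark}

\section{Online Learning in Polynomial Time}\label{sec:two}

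BWF1 handles exponentially many candidates. For the constraint set \eqref{eq:budget}, we now replace its weights by explicit exploration, which makes dynamic programming possible.

\subsection{Policy Design}

We may assume $0<P_i\le P_{\rm total}$. After rescaling, $\xF=\{\xa\in[0,1]^N:\sum_i\beta_ia_i\le1\}$, where $\beta_i=P_i/P_{\rm total}$. For each $v\in\{0,1/M,\dots,1\}$, channel $i$ has a \emph{level} $(1-\frac1n)v+\frac1{2Nn}$, with integer \emph{cost} $\lceil Nn\beta_iv\rceil$. Let $Z$ consist of all level vectors of total cost at most $Nn$. The label $z^g$ is the restriction of $z$ to $\xB_g$, and $c(y)$ is the total cost of a label $y$.

The vectors $v$ that occur lie in $\xF$, and so does $\mathbf o=(\frac1{2N},\dots,\frac1{2N})$. This gives (C1), and (C2) is immediate. For (C3), round $(1-\frac1n)\xa$ down to a grid vector $v$. Its cost is at most $Nn(1-\frac1n)+N=Nn$. The corresponding $z$ is within $1/M$ of $(1-\frac1n)^2\xa+\frac1n\mathbf o$. That point is a convex combination of $\xa$, $\mathbf 0$ and $\mathbf o$, so its rate is at least $R_t(\xa)-2N/n$. Now use \eqref{eq:lip}.

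We need the following result of Kiefer and Wolfowitz~\cite{KW}, in the approximate algorithmic form of~\cite{Khachiyan}. For a finite set $T\subset\R^D$, one can compute in polynomial time a distribution $\pi$ on $T$ such that
\begin{equation}\label{eq:kw}
\max_{v\in T}(\theta^\top v)^2\le2D\,\E_{v\sim\pi}(\theta^\top v)^2\quad\text{for all }\theta .
\end{equation}

Fix a slot $t$, a sub-band $g$ and an integer $B\ge0$. Let $y^0$ be the label with all channels at their lowest level, which has cost zero. For each power of two $r\in[1,b]$, define a distribution $\rho_r$ on labels as follows.
\begin{itemize}
\item Choose $r$ channels of $\xB_g$ uniformly at random, and leave the others at their lowest level.
\item Each chosen channel $i$ independently stays at its lowest level with probability $1/2$.
\item Otherwise it draws a level $y_i$ of cost at most $B/r$, using the distribution \eqref{eq:kw} for the vectors $\psi(y_i-\mu_{t,i})-\psi(y^0_i-\mu_{t,i})$.
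\end{itemize}
Let $\rho^B$ be the uniform mixture of the $\rho_r$ and the point mass at $y^0$. It has $\ell=\lfloor\log_2b\rfloor+2$ components, and it is supported on labels of cost at most $B$.

BWF2 is given in Algorithm~\ref{alg:two}. A sub-band explores only on its most expensive draws, and exploring never raises its cost. Hence $x\in Z$, and no power is taken from other sub-bands. If $\gamma\ge1$, the policy plays arbitrarily.

\begin{algorithm}[ht]
\caption{Blind Water-Filling: BWF2}\label{alg:two}
\begin{algorithmic}[1]
\State $\eta:=1/(12\ell\sqrt{mn})$; $\gamma:=8\eta bD\ell^2$;
\For{$t=1$ to $n$}
\State Find $p_t$ with $\Phi_t(p_t)\ge\max\Phi_t-(\eta/(4n))^2$, and its mean $\mu_t$;
\State Draw $z\sim p_t$;
\For{$g=1$ to $G$}
\State Let $B_g$ be the least integer with $p_t^g(c>B_g)<\gamma$;
\State Let $\chi_g(y)$ be $1$ if $c(y)>B_g$, $0$ if $c(y)<B_g$, and otherwise the constant that makes $\sum_yp_t^g(y)\chi_g(y)=\gamma$;
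\State With probability $\chi_g(z^g)$ draw $x^g\sim\rho^{B_g}$; otherwise set $x^g:=z^g$;
\EndFor
\State Draw $U$ and play $\mu_t+U(x-\mu_t)$;
\State For each $g$, apply \eqref{eq:est} with $w\equiv1$ and $q=(1-\chi_g)p_t^g+\gamma\rho^{B_g}$, and set
\[
Q_{t,g}(y):=\begin{cases}\widehat S(y)&\text{if }c(y)\le B_g,\\ 1&\text{otherwise;}\end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of regret}

\begin{lemma}[Exploration]\label{lem:design}
For every $\theta\in\R^{bD}$ and every label $y$ with $c(y)\le B$,
\[
(\theta^\top\phi(y))^2\le8bD\ell^2\;\E_{y'\sim\rho^B}(\theta^\top\phi(y'))^2 .
\]
\end{lemma}

\begin{IEEEproof}
Write $h(y)=\theta^\top\phi(y)=\sum_ih_i(y_i)$. Let $\Delta_{i,r}$ be the largest value of $|h_i(y_i)-h_i(y_i^0)|$ over levels of cost at most $B/r$.

The variance of a random variable is half the mean squared difference of two independent copies. For a chosen channel, exactly one of two copies is drawn from \eqref{eq:kw} with probability $1/2$. So the variance of $h_i$ is at least $\Delta_{i,r}^2/(8D)$. Given the chosen set, the channels are independent and their variances add. Hence
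\[
\E_{\rho_r}h^2\ge\frac r{8bD}\sum_i\Delta_{i,r}^2 .
\]
Now rank the channels by decreasing cost in $y$. At most $r$ channels have rank in $[r,2r)$, and each of them costs at most $B/r$. Therefore
\begin{align*}
|h(y)|&\le|h(y^0)|+\sum_r\Big(r\sum_i\Delta_{i,r}^2\Big)^{1/2}\\
&\le|h(y^0)|+\sum_r\big(8bD\,\E_{\rho_r}h^2\big)^{1/2}.
\end{align*}
Apply the Cauchy--Schwarz inequality to these $\ell$ terms.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
For the constraint set \eqref{eq:budget}, BWF2 satisfies
\[
\mathfrak R(n)\le77\,Nb\,(2+\log_2b)\,m^{3/2}\sqrt n .
\]
Each slot takes a number of real arithmetic operations, elementary function evaluations and random draws that is polynomial in $N$ and $n$.
\end{theorem}

\begin{IEEEproof}
We have $\gamma\le6b\ell m^{3/2}/\sqrt n$. If $\gamma\ge1$, the stated bound exceeds $Nn$. So assume $\gamma<1$.

\textit{(1) The scores.} The law of $x^g$ is the distribution $q$ in Algorithm~\ref{alg:two}. It is supported on $\{c\le B_g\}$, and $q\ge\gamma\rho^{B_g}$. For $c(y)\le B_g$, Lemma~\ref{lem:design} gives
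\[
\Lambda(y)=\sup_{\theta\ne0}\frac{(\theta^\top\phi(y))^2}{\theta^\top V\theta}\le\frac{8bD\ell^2}\gamma=\frac1\eta .
\]
So Lemma~\ref{lem:est} applies to these labels. All other labels have score $1$ and $\chi_g=1$. Thus for every $z\in Z$, with $y=z^g$ and $Q=Q_{t,g}(y)$, we have $\eta Q\le1$ and $\E_tQ\ge S_{t,g}(z)-1/n$. Moreover,
\begin{multline*}
\E_t[Q+\eta Q^2]\le S_{t,g}(z)+1/n\\
+(1-\chi_g(y))\eta\Lambda(y)+2\chi_g(y).
\end{multline*}
Average over $z\sim p_t$ and use $(1-\chi_g)p_t^g\le q$. Since $\eta bD\le\gamma$, we obtain
\[
\E_tA_{t,g}\le\overline S_{t,g}+1/n+3\gamma .
\]

\textit{(2) The regret.} For each fixed $z\in Z$, Lemma~\ref{lem:ftrl} now gives
\[
\E\sum_{t,g}\big(S_{t,g}(z)-\overline S_{t,g}\big)\le\frac{2Nm}\eta+3G+3nG\gamma .
\]
Each sub-band is redrawn with probability $\gamma$, so $\E_tR_t(\xa(t))\ge r_t-N\gamma$. By Lemma~\ref{lem:concave} and (C3),
\begin{align*}
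\mathfrak R(n)&\le\frac{10Nbm}{3\eta}+6nN\gamma+8N\\
&\le(40+36+1)\,Nb\ell m^{3/2}\sqrt n .
\end{align*}

\textit{(3) The computation.} Fix $g$ and a cost $B\in\{0,\dots,Nn\}$. On labels of cost exactly $B$, each score is a sum of functions of single levels. The same is true of the cumulative score $L_g=\sum_{s<t}Q_{s,g}$, which can therefore be stored in a table of polynomial size.

Dynamic programming over channels and partial costs computes
\[
\Xi_g(B)=\sum_{y:\,c(y)=B}e^{\eta L_g(y)} .
\]
It also gives exact samples, and all one- and two-channel marginals, of the distribution $e^{\eta L_g}/\Xi_g(B)$ on these labels.

For any given joint law of the sub-band costs, these conditional distributions maximize $\Phi_t$. It remains to maximize the concave function
\[
\sum_g\sum_B\nu_g(B)\ln\big(\Xi_g(B)/\nu_g(B)\big)
\]
over the marginals $\nu_g$ of joint laws of attainable sub-band costs with sum at most $Nn$. Consider the layered graph whose nodes are pairs (sub-band, cost so far). The feasible marginals are a linear image of the unit flows in this graph, which has polynomial size. The ellipsoid method~\cite{GLS} finds a feasible flow of the required accuracy in polynomial time.

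To sample from $p_t$, follow a random path of this flow and then draw each label given its cost. The quantities $\mu_t$, $B_g$, $\chi_g$ and $V$ follow from the marginals above and from the explicit form of $\rho^{B_g}$.
\end{IEEEproof}

\section{Applications to Stochastic Water-Filling}

\subsection{Discrete Power Levels}

Suppose powers are discrete, as in~\cite{GK}. Specifically, let the $a_i$, the $P_i$ and $P_{\rm total}$ in \eqref{eq:budget} be integers. Interpolate each rate function linearly between integers, and run BWF2 on the resulting continuous problem.

To play $\xa$, draw $\zeta$ uniformly from $[0,1)$ and transmit with powers
\[
\hat a_i=\Big\lfloor\zeta+\sum_{j\le i}a_j\Big\rfloor-\Big\lfloor\zeta+\sum_{j<i}a_j\Big\rfloor .
\]
Then $\hat a_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$ has mean $a_i$, and $\sum_i\hat a_i\le P_{\rm total}$. So the allocation is feasible, and the expected rates and reports are those of the interpolated problem. Theorem~\ref{thm:two} therefore holds unchanged. Its bound depends neither on the number of power levels nor on the gaps between allocations.

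\subsection{A Matching Lower Bound for Shannon Rates}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge2$, let $b$ divide $N$, and take \eqref{eq:budget} with $P_i=2$ and $P_{\rm total}=N$. Let $f_{t,i}(a)=\log_3(1+aX_i(t))$, and let the reports be conditionally independent bits. For every policy and every $n$, there are gains $X_i(t)\in\{0,\frac12,1\}$, independent across channels and i.i.d.\ over time, such that
\[
\mathfrak R(n)\ge c\,N\min\{b\sqrt n,\ n\}.
\]
\end{theorem}

\begin{IEEEproof}
Below, $c_k$ and $C_k$ are positive absolute constants. Let $\varepsilon^2=c_0\min\{1,b/\sqrt n\}$, where $c_0\le1/100$ is sufficiently small.

\textit{(1) The instances.} A channel of sign $\sigma\in\{-1,0,1\}$ has
\begin{align*}
\Pr(X=1/2)&=1/3+\sigma\varepsilon\ln2,\\
\Pr(X=1)&=1/3-\sigma\varepsilon\ln(3/2).
\end{align*}
All three gain values have probability at least $1/4$. The mean rate is $f_\sigma=f_0+\sigma\varepsilon h$, where
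\begin{align*}
f_0(a)&=\tfrac13\log_3(1+a/2)+\tfrac13\log_3(1+a),\\
h(a)&=\ln2\cdot\log_3(1+a/2)-\ln(3/2)\cdot\log_3(1+a).
\end{align*}
On $[0,2]$ we have $a/8\le f_\sigma(a)\le3/4$ and $f_\sigma''\le-c_1$. Also $h(0)=h(1)=0$, and $h'(1)>0$ because $\frac13\ln2>\frac12\ln\frac32$.

Let $k=\lfloor N/2\rfloor\ge N/3$. For $\omega\in\{-1,1\}^k$, give channels $2j-1$ and $2j$ the signs $\omega_j$ and $-\omega_j$. A leftover channel gets sign $0$. Let $\mathbb P_\omega$ be the law of the actions and reports.

\textit{(2) Regret controls distance.} Write $a_i=1+u_i$. Put $\alpha=h'(1)/|f_0''(1)|\in(0,1)$ and $u_i^\circ=\sigma_i\alpha\varepsilon$. Since $\sum_iu_i^\circ=0$, the allocation $\mathbf 1+u^\circ$ is feasible. Taylor expansion gives $f_{\sigma_i}'(1+u_i^\circ)=f_0'(1)+O(\varepsilon^2)$. By strong concavity,
\begin{multline*}
f_{\sigma_i}(1+u_i^\circ)-f_{\sigma_i}(1+u_i)\\
\ge f_0'(1)(u_i^\circ-u_i)+c_2(u_i-u_i^\circ)^2-C_1\varepsilon^4 .
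\end{multline*}
The linear terms have a nonnegative sum, because $\sum_iu_i\le0$. Let $\mathcal D$ be the average over $\omega$ of $\E_\omega\sum_t\|u(t)-u^\circ\|^2$. The average regret is then at least
\begin{equation}\label{eq:lb}
c_2\mathcal D-C_1Nn\varepsilon^4 .
\end{equation}

\textit{(3) Distance controls information.} Let $\omega^j$ be $\omega$ with entry $j$ flipped. We claim that
\begin{equation}\label{eq:kl}
\sum_j\KL(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{C_2\varepsilon^2}{b^2}\,\E_\omega\sum_t\|u(t)\|^2 .
\end{equation}
By the chain rule and independence, it suffices to consider one report for a fixed action. In this step, sums over $i$ range over its sub-band.

In every instance the mean of the report lies between $\sum_ia_i/(8b)$ and $3/4$. Its squared changes under the $k$ flips sum to at most $8\varepsilon^2b^{-2}\sum_ih(a_i)^2$. The divergence between bits with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. So this report contributes at most
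\[
\frac{256\,\varepsilon^2}{b^2}\cdot\frac{\sum_ih(a_i)^2}{b^{-1}\sum_ia_i},
\]
and it contributes nothing if all $a_i=0$.

Now $h(a)^2\le C_3\min\{a,(a-1)^2\}$ on $[0,2]$. If $\sum_ia_i\ge b/2$, the second fraction is at most $2C_3\sum_iu_i^2$. Otherwise $\sum_iu_i^2\ge b/4$, and the fraction is at most $C_3b\le4C_3\sum_iu_i^2$. This proves \eqref{eq:kl}.

\textit{(4) Conclusion.} We show that $\mathcal D\ge Nn\alpha^2\varepsilon^2/12$. We may assume $\mathcal D\le Nn\alpha^2\varepsilon^2$. Then the average of $\E_\omega\sum_t\|u(t)\|^2$ is at most $4Nn\alpha^2\varepsilon^2$. By \eqref{eq:kl}, the divergence averaged over $\omega$ and $j$ is at most $12C_2n\varepsilon^4/b^2\le12C_2c_0^2\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$ is at most $1/2$.

Hence in each slot the event $\omega_ju_{2j-1}(t)\le0$ has probability at least $1/4$, on average over $\omega$ and $j$. On this event, $(u_{2j-1}(t)-u^\circ_{2j-1})^2\ge\alpha^2\varepsilon^2$. So $\mathcal D\ge nk\alpha^2\varepsilon^2/4\ge Nn\alpha^2\varepsilon^2/12$.

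For small $c_0$, \eqref{eq:lb} is therefore at least $c_3Nn\varepsilon^2$. Some $\omega$ has regret at least this average.
\end{IEEEproof}

\section{Conclusion}

We have shown that water-filling with unknown concave rates and one report per $b$ channels has minimax regret $N\min\{b\sqrt n,n\}$, up to logarithmic factors. The rate is the same for i.i.d.\ fading with Shannon rates as for arbitrary concave curves that change in every slot. Halving the number of reports doubles this rate until it becomes linear in $n$. With a single report, separable concave rewards are as easy to learn as linear ones.

Three questions remain. BWF1 is not efficient, and we do not know whether the optimal rate can be reached in polynomial time on every convex set. The logarithmic factors and the degree of the running time of BWF2 have not been optimized. Finally, Theorem~\ref{thm:lower} concerns one-bit reports, and it does not rule out smaller regret for Shannon rates when the reports are exact.

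\end{document}
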